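\documentclass[12pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}[section]

\newcommand{\eps}{\varepsilon}
\newcommand{\se}{\sigma_\eps}
\newcommand{\R}{\mathbb R}
\newcommand{\cN}{\mathcal N}
\newcommand{\K}{\widehat{\mathcal K}}
\newcommand{\LL}{\widehat{\mathcal L}}
\newcommand{\LB}{\underline R^2}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Prob}{\operatorname{Prob}}

\begin{document}

\title{A Short Proof of the Limits-to-Learning Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
\citet{CKM} show that the out-of-sample mean squared error of a linear
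estimator, divided by one plus the Limits-to-Learning Gap (LLG), is
asymptotically at least the noise variance. We prove this in three short steps,
without decomposing the error. Once the forecast errors are projected on a
Gaussian vector, the predictable component enters only through a factor of
modulus one and can be discarded. The proof needs only one of the three original
rate conditions, and two moments of the noise instead of four. We also reduce the
companion confidence interval for $R^2$ to a single quadratic form and obtain a
one-line standard error. That interval requires two regularity conditions missing
from its original statement, and we show that neither can be dropped.

\bigskip\noindent
{\small Keywords: machine learning, predictability, limits to learning,
characteristic functions, quadratic forms}
\end{abstract}

\section{Introduction}

A forecast can fail out of sample because there is nothing to predict, or because
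it has fitted the noise in its training data. \citet{CKM}, henceforth CKM,
observe that the second effect can be measured. If $y_{t+1}=f_t+\eps_{t+1}$ and
the forecast is linear in the training outcomes, their main theorem (Theorem~2)
says that, asymptotically,
\begin{equation}\label{intro}
s^2\ :=\ \frac{MSE_{OOS}}{1+\LL}\ \ge\ \se^2\,.
\end{equation}
Here, $MSE_{OOS}$ is the realized out-of-sample (OOS) mean squared error, and the
{\it Limits-to-Learning Gap} $\LL$ is computed from the signals alone. CKM's
bounds on the population $R^2$ and on the volatility of the stochastic discount
factor both rest on \eqref{intro}.

CKM prove \eqref{intro} by splitting the error into noise, bias, variance, and
interaction terms. They split the interaction into three further pieces and bound
each one. They then apply the law of large numbers to the noise term and a
concentration lemma for quadratic forms to the variance term. The lemma requires
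fourth moments, and the interaction pieces require two rate conditions on the
unobservable bias.

Our proof has none of these steps. It rests on the identity
\[
E\big[e^{-u^2s^2/2}\big]\ =\
E\Big[\underbrace{e^{iu\,h'f}}_{\textit{modulus one}}\
\underbrace{\textstyle\prod_j\phi(uh_j)}_{\to\ e^{-u^2\se^2/2}}\Big]\,,
\]
where $\phi$ is the characteristic function of the noise and $h$ is an auxiliary
Gaussian vector with small coordinates and length close to one. The first factor
holds everything that is unknown about $f$, and we bound it by one. The second
converges by the Taylor expansion in the textbook proof of the Central Limit
Theorem (CLT). Markov's inequality then gives \eqref{intro}. The complete
argument is Appendix~\ref{app:main}. It yields CKM's theorem in full, with no
condition on the size of the bias and no fourth moments.

We also shorten the proof of CKM's confidence interval for $R^2$ (their
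Theorem~3), which occupies their Appendices C and D. We do not prove that
statement as printed, because it is false without further conditions. We prove it
under two regularity conditions, with a feasible standard error that is an
asymptotic upper bound for the true one. Section~\ref{sec:scope} shows that each
of these qualifications is needed.

\section{Literature Review}

The LLG, the bound \eqref{intro}, and the confidence interval are due to CKM. So
is the idea of bounding the standard error by optimizing over the unknown noise
variance. We know of no proof of their results other than their own. The
statistic $s^2$ is a nonnegative quadratic estimator of the residual variance, of
the kind studied in nonparametric regression by \citet{BES} and \citet{DMW}.

Our tools are classical. The link between the norm of a vector and its Gaussian
projections underlies \citet{DF}. The closest use we know is that of \citet{DZ},
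who recover the Laplace transform of a squared norm from the characteristic
function of a Gaussian projection. Removing a shift by taking the modulus of a
characteristic function is the device behind the concentration inequality of
\citet{Esseen}. \citet{RV} prove small-ball bounds for linear images of vectors
with independent coordinates, and \citet{Yaskov} gives laws of large numbers for
quadratic forms without fourth moments. We invoke none of these results. Our
contribution is to notice that the projection and the modulus bound together give
\eqref{intro} directly, with its exact constant.

For the confidence interval, we linearize a ratio as in \citet{Fieller}. Limit
theorems for quadratic and linear-quadratic forms are well known
\citep{Rotar,deJong,KP}. We prove the version we need by the replacement method
of \citet{Lindeberg}; see also \citet{Chatterjee}.

\section{Limits to Learning}

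\subsection{Environment}

There are $T$ training observations and $n=T_{OOS}$ test observations. All limits
are taken as $T,n\to\infty$. We write $\|\cdot\|$ for the Euclidean or operator
norm, $\|\cdot\|_F$ for the Frobenius norm, and $E_{OOS}$ for the average over
the test sample.

\begin{assumption}\label{ass}
The outcomes are $y_{t+1}=f_t+\eps_{t+1}$ for $0\le t<T+n$. The errors are
i.i.d.\ draws from a fixed distribution with mean zero and variance
$\se^2<\infty$. They are independent of the design $(f_t,S_t)_{t\ge0}$, where
$S_t$ is the vector of signals.
\end{assumption}

This is CKM's Assumption~1 without the fourth moment, and we maintain it
throughout. Unlike CKM, we stack {\it both} samples into one vector
$y=f+\eps\in\R^{T+n}$. The subscripts $IS$ and $OOS$ select its first $T$ and
last $n$ coordinates.

\subsection{Linear Estimators}

A linear estimator forecasts $y_{OOS}$ by $\K y_{IS}$, where
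$\K\in\R^{n\times T}$ is a function of the signals. Its error and its LLG are
\[
MSE_{OOS}\ =\ \frac1n\|y_{OOS}-\K y_{IS}\|^2,\qquad \LL\ =\ \frac1n\tr(\K'\K)\,.
\]
The matrix $[\,-\K\ \ I_n\,]$ maps outcomes to forecast errors, and its squared
Frobenius norm is $n(1+\LL)$. Thus, the LLG correction is just a normalization.
With
\[
A\ =\ \frac{[\,-\K\ \ I_n\,]}{\sqrt{n(1+\LL)}}\,,\qquad M\ =\ A'A\,,
\]
we have $s^2=\|Ay\|^2$ and $\tr M=1$. The following identity takes the place of
the bias-variance decomposition.

\begin{proposition}\label{prop:id}
Let $\phi(x)=E[e^{ix\eps_1}]$, and let $h=A'g$, where $g\sim\cN(0,I_n)$ is
independent of the design and the errors. Then, for every $u\in\R$,
\begin{equation}\label{id}
E\big[e^{-u^2s^2/2}\big]\ =\ E\Big[e^{iu\,h'f}\prod_{j=1}^{T+n}\phi(uh_j)\Big]\,.
\end{equation}
\end{proposition}

The behavior of $h$ is governed by one number, the Herfindahl index of the
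eigenvalues of $M$:
\begin{equation}\label{H}
H\ =\ \tr(M^2)\ =\ \frac{\tr\big((I_n+\K\K')^2\big)}{n^2(1+\LL)^2}
\ \le\ \frac2n\ +\ \frac2{n^2}\tr\big((\K'\K)^2\big)\,.
\end{equation}
We can now state the main result.

\begin{theorem}[The Limits-to-Learning Bound]\label{th:llg}
Suppose that $E[H]\to0$. By \eqref{H}, this holds whenever
\begin{equation}\label{ckm-cond}
n^{-2}\,E\big[\tr\big((\K'\K)^2\big)\big]\ \to\ 0\,.
\end{equation}
Then, $\liminf MSE_{OOS}/(1+\LL)\ge\se^2$ in probability. That is,
\begin{equation}\label{llg}
\Prob\left(\frac{MSE_{OOS}}{1+\LL}<\se^2-\delta\right)\ \to\ 0
\qquad\text{for every }\delta>0\,.
\end{equation}
If $f=0$, then $MSE_{OOS}/(1+\LL)\to\se^2$ in $L_1$ and in probability.
\end{theorem}

Condition \eqref{ckm-cond} is the first of CKM's three rate conditions, so
Theorem~\ref{th:llg} contains their Theorem~2.

To pass to $R^2$, let $v=E_{OOS}[y^2]$ and $R^2_{OOS}=1-MSE_{OOS}/v$. CKM's
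corrected $R^2$ is
\[
\LB\ =\ \frac{R^2_{OOS}+\LL}{1+\LL}\ =\ 1-\frac{s^2}{v}\,.
\]
From here on, let $\se>0$. If $E_{OOS}[f^2]\to E[f_t^2]<\infty$ in probability,
then $v\to E[f_t^2]+\se^2$, because $E_{OOS}[\eps^2]\to\se^2$ and the centered
term $E_{OOS}[f\eps]$ has conditional variance $\se^2E_{OOS}[f^2]/n$. Hence,
\eqref{llg} gives
\[
\LB\ \le\ R_*^2+o_P(1),\qquad\text{where}\quad
R_*^2\ =\ 1-\frac{\se^2}{E[f_t^2]+\se^2}\,.
\]

\subsection{Asymptotic Normality}

Following CKM, we now target $\tilde R_*^2=1-\se^2/\bar v$, where
$\bar v=E_{OOS}[f^2]+\se^2$, and assume that $E[\eps_t^3]=0$ and
$E[\eps_t^4]=3\se^4$.\footnote{CKM write $E[\eps_t^4]=3$, which is this condition
in units where $\se=1$.} We have $s^2=y'My$ and $v=y'Dy$, where
$D=n^{-1}\operatorname{diag}(0_{T\times T},I_n)$. Given the design, their means
are $\se^2+\beta$ and $\bar v$, where $\beta=f'Mf\ge0$ is the normalized bias.
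Define
\[
\rho\ =\ \frac{\se^2+\beta}{\bar v}\,,\qquad C\ =\ M-\rho D\,.
\]
Then, we have the exact identity
\begin{equation}\label{fieller}
\tilde R_*^2-\LB\ =\ \frac{y'Cy}{v}\ +\ \frac{\beta}{\bar v}\,.
\end{equation}
Given the design, $y'Cy$ has mean zero. By Lemma~\ref{lem:var}, its variance is
\begin{equation}\label{omega}
\omega^2\ =\ 2\se^4\tr(C^2)+4\se^2\|Cf\|^2
\ =\ 4\se^2\,E\big[\|Cy\|^2\,\big|\,\text{design}\big]-2\se^4\tr(C^2)\,.
\end{equation}
Thus, the relevant standard deviation is $\sigma_{R^2}=T^{1/2}\omega/\bar v$. The
last expression in \eqref{omega} suggests its own estimator:
\begin{equation}\label{se}
\hat\sigma_{R^2}^2\ =\ \frac{T}{v^2}\,\max_{0\le x\le s^2}\
\underbrace{\Big(4x\|\widehat Cy\|^2-2x^2\tr(\widehat C^2)\Big)}_{p(x)}\,,
\qquad \widehat C\ =\ M-\frac{s^2}{v}D\,.
\end{equation}
Appendix~\ref{app:match} matches these quantities with CKM's formulas.

\begin{theorem}[Confidence Interval]\label{th:ci}
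Suppose that $E[\eps_t^3]=0$, $E[\eps_t^4]=3\se^4$, $E[H]\to0$, and
\begin{itemize}
\item[\rm(C1)] $\|M\|/\omega\to0$ in probability;
\item[\rm(C2)] $\rho\|Df\|_\infty/\omega\to0$ in probability, or the errors are
Gaussian.
\end{itemize}
Then, for every $\alpha\le0$,
\begin{equation}\label{cover}
\limsup\ \Prob\left(\frac{T^{1/2}(\tilde R_*^2-\LB)}{\sigma_{R^2}}<\alpha\right)
\ \le\ \Phi(\alpha)\,,
\end{equation}
where $\Phi$ is the standard normal distribution function. Moreover,
$\hat\sigma_{R^2}/\sigma_{R^2}\ge1-o_P(1)$, and \eqref{cover} also holds with
$\hat\sigma_{R^2}$ in place of $\sigma_{R^2}$. If $\beta\to0$ in probability,
then $\hat\sigma_{R^2}/\sigma_{R^2}\to1$ in probability.
\end{theorem}

Condition (C1) says that no single eigenvalue of $M$ drives the sampling error.
Condition (C2) says the same of each out-of-sample value of $f_t$.

\section{Scope of the Results}\label{sec:scope}

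The proofs of Theorems \ref{th:llg} and \ref{th:ci} do not use this section.

\subsection{Primitive Conditions}

The hypotheses of Theorem~\ref{th:ci} hold under simple conditions when the LLG
does not vanish, which is the case of interest to CKM.

\begin{proposition}\label{prop:prim}
Suppose that $\LL$ is bounded away from zero, $(T/n)\K'\K$ is bounded in operator
norm, and $\|f_{OOS}\|_\infty=o_P(n^{1/2})$. Then, $E[H]\to0$, and {\rm(C1)} and
{\rm(C2)} hold.
\end{proposition}

The norm bound is a hypothesis of the CLT lemma that CKM apply to this matrix.
The condition on $f$ holds whenever $f_t$ is a stationary process with a finite
second moment.

\subsection{What Cannot Be Improved}

\begin{proposition}\label{prop:sharp}
\begin{itemize}
\item[\rm(a)] With Gaussian errors and $f=0$, the condition $E[H]\to0$ is
necessary for \eqref{llg}.
\item[\rm(b)] The bound \eqref{cover} can fail if {\rm(C1)} alone is dropped.
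\item[\rm(c)] The bound \eqref{cover} can fail if {\rm(C2)} alone is dropped.
\item[\rm(d)] No function of the outcomes and signals is consistent for
$\sigma_{R^2}$ in all models satisfying the hypotheses of Theorem~\ref{th:ci}.
\end{itemize}
\end{proposition}

By (d), CKM's claim of a consistent estimator has to be read as a claim of a
consistent upper bound, which is what their appendix sets out to construct.

\section{Conclusion}

The limits-to-learning bound does not require any analysis of the bias. On the
Fourier side, the predictable component is a phase, and the bound follows from
the first two moments of the noise. Our argument does rely, as CKM's does, on the
noise being independent of the entire path of signals. It therefore does not
cover signals that contain lagged outcomes.

\appendix
\numberwithin{equation}{section}

\section{Proof of Proposition \ref{prop:id} and Theorem \ref{th:llg}}
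\label{app:main}

\begin{proof}[Proof of Proposition \ref{prop:id}]
Both sides of \eqref{id} equal $E[e^{iu\,g'Ay}]$. Integrating over $g$ first
gives the left side, since $s^2=\|Ay\|^2$. Integrating over $\eps$ first gives
the right side, since $g'Ay=h'f+h'\eps$ and $\eps$ is independent of $(h,f)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:llg}]
{\it Step 1.} Given the design, $h\sim\cN(0,M)$ with $\tr M=1$. Therefore,
\[
E\big[(\|h\|^2-1)^2\big]\ =\ 2E[H],\qquad
E\Big[\sum_jh_j^4\Big]\ =\ 3E\Big[\sum_jM_{jj}^2\Big]\ \le\ 3E[H]\,,
\]
so that $\|h\|^2\to1$ and $\max_j|h_j|\to0$ in probability.

\medskip\noindent{\it Step 2.} Fix $u$. Since
$\phi(x)=\exp(-\se^2x^2/2+o(x^2))$ as $x\to0$, Step~1 gives
$\prod_j|\phi(uh_j)|\to e^{-u^2\se^2/2}$ in probability. This product is at most
one. By \eqref{id} and bounded convergence,
\[
E\big[e^{-u^2s^2/2}\big]\ \le\ E\Big[\prod_j|\phi(uh_j)|\Big]\ \to\
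e^{-u^2\se^2/2}\,.
\]

\medskip\noindent{\it Step 3.} By Markov's inequality,
\[
\limsup\ \Prob(s^2<\se^2-\delta)\ \le\
e^{u^2(\se^2-\delta)/2}\,\limsup E\big[e^{-u^2s^2/2}\big]\ \le\
e^{-u^2\delta/2}\,.
\]
Letting $u\to\infty$ proves \eqref{llg}. If $f=0$, then $E[s^2]=\se^2$, so
$E|s^2-\se^2|=2E[(\se^2-s^2)_+]$. This tends to zero by \eqref{llg}, because
$(\se^2-s^2)_+\le\se^2$.
\end{proof}

\section{Preliminaries on Quadratic Forms}

In this appendix, $f$ and the symmetric matrix $W$ are non-random, and the first
four moments of $\eps_t$ are $0,1,0,3$. A general $\se$ follows by scaling. Let
$a=Wf$ and
\begin{equation}\label{Q}
Q\ =\ y'Wy-E[y'Wy]\ =\ \sum_jW_{jj}(\eps_j^2-1)
+2\sum_{j<k}W_{jk}\eps_j\eps_k+2\sum_ja_j\eps_j\,.
\end{equation}

\begin{lemma}\label{lem:var}
We have $\Var[Q]=2\tr(W^2)+4\|a\|^2=4E[\|Wy\|^2]-2\tr(W^2)$. If $W$ is positive
semi-definite, then $\Var[Q]\le4\|W\|\,E[y'Wy]$.
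\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:var}]
The variables $\eps_j^2-1$, $\eps_j\eps_k$, and $\eps_j$ in \eqref{Q} are
uncorrelated, with variances $2$, $1$, and $1$. This gives the first formula. The
second follows from $E[\|Wy\|^2]=\|a\|^2+\tr(W^2)$, and the inequality from
$W^2\preceq\|W\|W$.
\end{proof}

\begin{lemma}\label{lem:clt}
Suppose that $\Var[Q]=1$ and $\|W\|\to0$. If the errors are Gaussian or
$\|a\|_\infty\to0$, then $Q\to\cN(0,1)$ in distribution.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:clt}]
Suppose first that the errors are Gaussian. After a rotation, we may assume that
$W=\operatorname{diag}(\lambda_j)$. For each fixed $u\in\R$, once
$2|u|\|W\|<1$,
\begin{align*}
\log E[e^{uQ}]\ &=\ \sum_j\Big(-u\lambda_j-\tfrac12\log(1-2u\lambda_j)
+\frac{2u^2a_j^2}{1-2u\lambda_j}\Big)\\
&=\ u^2\big(\tr(W^2)+2\|a\|^2\big)\big(1+O(\|W\|)\big)\ \to\ u^2/2\,,
\end{align*}
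which proves the claim.

In general, replace the $\eps_j$ by independent standard normals, one at a time.
It suffices to show that the total change in $E[e^{iuQ}]$ vanishes. At step $j$,
let $\xi$ be the $j$th coordinate, before or after replacement, and let $z_k$,
$k\ne j$, be the other coordinates. Then, $Q=U+\Delta$, where
\[
\Delta\ =\ W_{jj}(\xi^2-1)+2\xi\ell,\qquad \ell\ =\ a_j+\sum_{k\ne j}W_{jk}z_k\,,
\]
and $(U,\ell)$ depends only on the $z_k$. Given these, $\Delta$ has mean zero and
variance $2W_{jj}^2+4\ell^2$ under either law of $\xi$. By a second-order Taylor
expansion, step $j$ therefore changes $E[e^{iuQ}]$ by at most a constant
(depending on $u$) times the sum of $E[\psi(\Delta)]$ over the two laws, where
$\psi(x)=\min(x^2,|x|^3)$.

Let $w_j^2=a_j^2+\sum_kW_{jk}^2$. Then, $\sum_jw_j^2\le1$ and
$w:=\max_jw_j\le\|a\|_\infty+\|W\|\to0$. The first four moments of $\ell$ are
those of a Gaussian, so $E[\ell^4]\le3w_j^4$ and $E|\ell|^3\le3w\,w_j^2$. Since
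$\psi(x_1+x_2)\le8\psi(x_1)+8|x_2|^3$,
\[
E[\psi(\Delta)]\ \le\ 8w_j^2\,\Big(E\big[(\xi^2-1)^2\min(1,w|\xi^2-1|)\big]
+24\,w\,E|\xi|^3\Big)\,.
\]
The factor in parentheses does not depend on $j$ and tends to zero by dominated
convergence. Summing over $j$ completes the proof.
\end{proof}

\section{Proof of Theorem \ref{th:ci}}

\begin{proof}[Proof of Theorem \ref{th:ci}]
Rescale so that $\se=1$. The limits assumed in the theorem concern only the
design, and every subsequence has a further subsequence along which they hold
almost surely. By conditioning and bounded convergence, we may therefore take the
design to be non-random.

\medskip\noindent{\it Step 1: Two bounds.} Lemma~\ref{lem:var} gives
$\Var[v]\le4\bar v/n$. Since $\bar v\ge1$, we have $v/\bar v\to1$ in probability.
Next, $M$ has rank $n$ and $\|C\|_F\le\omega$, so
\begin{equation}\label{rho}
\rho\,n^{-1/2}\ =\ \|\rho D\|_F\ \le\ \|M\|_F+\|C\|_F\ \le\ n^{1/2}\|M\|+\omega\,.
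\end{equation}
Hence, $\|C\|\le\|M\|+\rho/n=o(\omega)$ by (C1).

\medskip\noindent{\it Step 2: Coverage.} By \eqref{fieller}, the statistic in
\eqref{cover} is
\[
Z\ =\ \frac{\bar v}{v}\cdot\frac{y'Cy}{\omega}\ +\ \frac\beta\omega\,.
\]
It suffices to consider subsequences along which
$\beta/\omega\to\gamma\in[0,\infty]$. If $\gamma=\infty$, then $Z\to\infty$ in
probability, because $y'Cy/\omega$ has mean zero and variance one. If
$\gamma<\infty$, then $\|Mf\|^2\le\|M\|\beta=o(\omega^2)$. By (C2), either the
errors are Gaussian or
$\|Cf\|_\infty\le\|Mf\|+\rho\|Df\|_\infty=o(\omega)$. Lemma~\ref{lem:clt} with
$W=C/\omega$ then gives $Z\to\cN(\gamma,1)$. In both cases, \eqref{cover} holds.

\medskip\noindent{\it Step 3: The standard error.} Let $q=E[\|Cy\|^2]$, so that
$\tr(C^2)\le q\le\omega^2$. Lemma~\ref{lem:var} with $W=C^2$ gives
$\Var[\|Cy\|^2]\le4\|C\|^2q=o(\omega^4)$. Also,
\[
\widehat C-C\ =\ -\frac{y'Cy}{v}\,D,\qquad \|Dy\|^2=\frac vn,\qquad
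\|D\|_F^2=\frac1n\,.
\]
As $y'Cy=O_P(\omega)$ and $1/v=O_P(1)$, both $\|(\widehat C-C)y\|$ and
$\|\widehat C-C\|_F$ are $o_P(\omega)$. Therefore, uniformly in $x\in[0,2]$,
\[
p(x)\ =\ p_0(x)+o_P(\omega^2),\qquad p_0(x)\ =\ 4xq-2x^2\tr(C^2)\,.
\]
The polynomial $p_0$ is nondecreasing on $[0,1]$, has $p_0(1)=\omega^2$, and
satisfies $|p_0'|\le4\omega^2$ on $[0,2]$. By Theorem~\ref{th:llg},
$\min(1,s^2)\to1$ in probability. Evaluating $p$ at this point gives
$\max_{[0,s^2]}p\ge\omega^2(1-o_P(1))$, so
$\hat\sigma_{R^2}/\sigma_{R^2}\ge1-o_P(1)$. If $\beta\to0$, then $s^2\to1$ in
probability by Lemma~\ref{lem:var} and $\|M\|^2\le H\to0$. In that case,
$\max_{[0,s^2]}p=\omega^2(1+o_P(1))$.

Finally, fix $\delta\in(0,1)$ and $\alpha\le0$. On the event
$\hat\sigma_{R^2}\ge(1-\delta)\sigma_{R^2}$, the inequality
$Z\sigma_{R^2}/\hat\sigma_{R^2}<\alpha$ implies $Z<(1-\delta)\alpha$. Apply
\eqref{cover} and let $\delta\to0$.
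\end{proof}

\section{Comparison with the Formulas of CKM}\label{app:match}

Let $\se=1$ and $b=f_{OOS}-\K f_{IS}$, and condition on the design.
Lemma~\ref{lem:var} and polarization give
\begin{align*}
\Sigma_{1,1}\ &:=\ n\Var[MSE_{OOS}]\ =\ \tfrac2n\tr\big((I_n+\K\K')^2\big)
+\tfrac4n\big(\|b\|^2+\|\K'b\|^2\big),\\
\Sigma_{1,2}\ &:=\ n\Cov[MSE_{OOS},v]\ =\ 2+\tfrac4n f_{OOS}'b,\\
\Sigma_{2,2}\ &:=\ n\Var[v]\ =\ 2+4E_{OOS}[f^2]\,.
\end{align*}
Since $y'Cy=s^2-\rho v$,
\[
\frac nT\,\sigma_{R^2}^2\ =\ \frac1{\bar v^2}\left(\frac{\Sigma_{1,1}}{(1+\LL)^2}
-\frac{2\rho\,\Sigma_{1,2}}{1+\LL}+\rho^2\,\Sigma_{2,2}\right).
\]
This is the variance in CKM's Theorem~D.1, where the statistic is scaled by
$n^{1/2}$ rather than $T^{1/2}$. The one difference is that CKM have
$f_{OOS}-\K y_{IS}$ in place of $b$ in $\Sigma_{1,2}$, which adds the centered
term $8\rho f_{OOS}'\K\eps_{IS}/(n^2(1+\LL))$ to $\omega^2$. This term is
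negligible. Indeed, $J=[\,I_T\ \ \K'\,]$ satisfies $JM=0$, so
$JCf=-\rho\K'f_{OOS}/n$. Also, $\|J\|\le1+\|\K\|^2=n(1+\LL)\|M\|$. The standard
deviation of the term is thus at most $8\|M\|\|Cf\|=o(\omega^2)$, by (C1).

Expanding \eqref{se} shows that $nv^2(1+\LL)^2p(x)$ is the sample version of the
polynomial $A_1x+A_2x^2$ at the end of CKM's Appendix~D, once the leading factor
$T/n$ in $A_1$ and $A_2$ is read as $n/T$, as in their preceding display. Their
last display takes a minimum over $x$. This must be a maximum, since the
polynomial vanishes at $x=0$. CKM also minimize the endpoint $s^2$ over ridge
penalties. Step~3 is unchanged if $s^2$ is replaced, as the endpoint, by its
minimum over a fixed finite set of estimators that includes the given one, each
satisfying the hypothesis of Theorem~\ref{th:llg}.

\section{Proof of Propositions \ref{prop:prim} and \ref{prop:sharp}}

\begin{proof}[Proof of Proposition \ref{prop:prim}]
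Let $\se=1$. First, $H\le\|M\|\le(1+\|\K\|^2)/n=O(n^{-1}+T^{-1})$. Next, $C$
agrees with $M$ outside the lower right $n\times n$ block, so
\[
\omega\ \ge\ \frac{\Gamma}{n(1+\LL)}\,,\qquad
\Gamma^2\ :=\ \tr\big((\K'\K)^2\big)+2n\LL\ \ge\ \frac{n^2\LL^2}{T}+2n\LL\,.
\]
Hence, $\|M\|/\omega\le(1+\|\K\|^2)/\Gamma=O(n^{-1/2}+T^{-1/2})$, which is (C1).
Finally, $\|M\|_F^2=(\Gamma^2+n)/(n(1+\LL))^2=O(\omega^2)$. The first inequality
in \eqref{rho} then gives $\rho=O(n^{1/2}\omega)$, so
$\rho\|Df\|_\infty/\omega=O(n^{-1/2}\|f_{OOS}\|_\infty)$, and (C2) follows.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:sharp}]
(a) By the end of Appendix~\ref{app:main}, \eqref{llg} implies
$E|s^2/\se^2-1|\to0$. Given the design, $s^2/\se^2-1=\sum_j\lambda_j(z_j^2-1)$,
where the $\lambda_j$ are the eigenvalues of $M$ and the $z_j$ are independent
standard normals. Conditioning on the term with the largest eigenvalue and using
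Jensen's inequality gives $E|s^2/\se^2-1|\ge E[\|M\|]\,E|z_1^2-1|$. Since
$H\le\|M\|$, the claim follows.

In the remaining examples, $T=n$ and $e_1$ is the first coordinate vector.

(b) Take standard Gaussian errors, $f=0$, and $\K=k\,e_1e_1'$ with $k=n^{3/8}$.
Then, \eqref{ckm-cond} and (C2) hold, and $\tilde R_*^2=0$. At $\alpha=0$, the
event in \eqref{cover} is $s^2<v$, whatever the positive standard error. This is
the event $\eps_1^2-2\eps_1\eps_{T+1}/k<v$. Its probability tends to
$\Prob(\eps_1^2<1)\approx0.68>\Phi(0)$.

(c) Let $\eps_t$ be a Student $t_5$ variable scaled to variance one with
probability $1/4$, and a fair random sign otherwise. Its first four moments are
$0,1,0,3$, and its tails are polynomial. Take $\K=e_1e_1'$ and
$f_{IS}=f_{OOS}=n^{1/2}e_1$. Then, $\beta=0$, $\rho=1/2$, $\|M\|=2/(n+1)$, and
$n\omega^2\to3/2$, so \eqref{ckm-cond} and (C1) hold. Moreover,
\[
n^{1/2}\,y'Cy\ =\ \tfrac12n^{1/2}\big(E_{OOS}[\eps^2]-1\big)-\eps_{T+1}+o_P(1)\,.
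\]
Thus, the statistic in \eqref{cover} converges in distribution to
$(z-\sqrt2\,\eps_1)/\sqrt3$, where $z$ is an independent standard normal. This
limit has a polynomial lower tail, so \eqref{cover} fails for all sufficiently
negative $\alpha$.

(d) Take $\K=I_n$ and $\eps_t\sim\cN(0,\se^2)$, and let the $f_t$ be i.i.d.\
$\cN(0,1-\se^2)$, independent of the signals. Proposition~\ref{prop:prim}
applies, and the law of the data is the same for every $\se^2\in(0,1]$. Here,
$\bar v\to1$ and $\rho\to1$ in probability, and $n^2(M-D)^2=I_{2n}/2$. Hence,
$n\tr(C^2)\to1$ and $n\|Cf\|^2\to1-\se^2$, so
$\sigma_{R^2}^2\to4\se^2-2\se^4$. This limit is $2$ for $\se^2=1$ and $3/2$ for
$\se^2=1/2$. No statistic can converge to both.
\end{proof}

\end{document}
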